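\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{COST}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\poly}{\mathrm{poly}}

\title{Metric Clustering on Sliding Windows in Optimal Update Time\\
and Nearly Optimal Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study metric $k$-median and $k$-means on a sliding window of $W$ points.
Braverman, Lang, Levin and Monemizadeh gave an $O(1)$-approximation with
$O(k^3\log^6W)$ space and $\poly(k,\log W)$ update time, assuming that the
optimal cost is polynomially bounded. Later work reduced the space to $k$ times
several logarithmic factors. Under the same assumption, we give an
$O(1)$-approximation with $O(k)$ worst-case update time and
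$O(k\log W+k\log^2k)$ words of memory. The memory bound includes every counter,
pointer and timestamp. The update time does not depend on $W$ and is optimal.
The memory is optimal for $2\le k\le 2^{\sqrt{\log W}}$, by a matching lower
bound in bits. The algorithm keeps a single list of points with random levels,
and compresses it repeatedly without accumulating error. It extends to streams
in which each point has its own expiration time.
\end{abstract}

\section{Introduction}
An algorithm that monitors a fast data stream has two budgets: its memory, and
the time it may spend before the next element arrives. Both are harder to meet
in the sliding window model~\cite{DGIM}, where only the last $W$ elements
count, because the summary must remain useful while the data behind it expire.

For metric $k$-median, Babcock, Datar, Motwani and O'Callaghan~\cite{BDMO}
obtained a constant approximation in space polynomial in $W$. Braverman, Lang,
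Levin and Monemizadeh~\cite{BLLM} made the space polylogarithmic, and its
dependence on $k$ has since become linear~\cite{BELVZ,WZZ}. These algorithms
keep many summaries side by side, for different starting times, guesses of the
cost or levels of a merging tree, and pay for this in both budgets. The
offline problem, on the other hand, forces only $\Omega(k)$ time per
point~\cite{MP04}. This suggests a question.
\begin{quote}\itshape
Can a sliding window be clustered in $O(k)$ time per point, using no more
memory than $k$ approximate sliding window counters?
\end{quote}

\subsection{Our Contribution}
\paragraph{Update time and memory.}
The answer is yes, up to an additive $O(k\log^2k)$ words
(Theorem~\ref{main}). The table compares $O(1)$-approximations for
polynomially bounded costs. Here $T(m,k)$ is the time of an offline
approximation algorithm on $m$ points.
\begin{center}
\begin{tabular}{lll}
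 & Memory & Update time\\\hline
\cite{BLLM} & $O(k^3\log^6W)$ & $O(k^3\log^4W)$\\
\cite{BELVZ} & $O(k\log^4W\log\log W)$ & $O(T(k\log W,k)\log^3W\log\log W)$\\
Theorem~\ref{main} & $O(k\log W+k\log^2k)$ & $O(k)$, worst case\\
Lower bounds (\S\ref{app:lower}) & $\Omega(k\log W)$ & $\Omega(k)$
\end{tabular}
\end{center}
Only $O(k\log W)$ of our words hold points. Centers are computed on request in
$O(k^2\log^2W\log k)$ time, which is below the update time of~\cite{BLLM} even
if a request follows every arrival.

The stream must be independent of the algorithm's coins. Each request succeeds
with constant probability, which can be amplified (Appendix~\ref{app:amp}).
Our constants are large and have not been optimized. For
$2^{\sqrt{\log W}}<k\le\sqrt W$ our upper and lower bounds on memory differ by
a factor of at most $O(\log k)$, and we leave this gap open.

\paragraph{Techniques.}
Each point receives a geometric random level $\ell$, and we allow an error
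proportional to $2^{-\ell}$ in its location. A point is moved only onto a newer
point of higher level. Its errors therefore form a geometric series, however
often the summary is compressed. A compression scans the summary from newest to
oldest and compares each entry with only $O(k)$ others.

The main step is to bound the number of points that cannot be moved. Counting
$O(k)$ of them for each level and each cost scale gives $O(k\log^2W)$, the
product that also bounds the number of indices in~\cite{BLLM}.
Lemma~\ref{records} shows that the numbers of levels and of scales add rather
than multiply. We keep no histogram of cluster sizes. Instead a moved point
leaves a short token with no timestamp, and sizes are read from the levels of
the tokens.

\subsection{Related Work}
The closest earlier results are those of Borassi et al.~\cite{BELVZ}, shown
above, and of Woodruff, Zhong and Zhou~\cite{WZZ}. Improving on Epasto et
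al.~\cite{EMMZ}, the latter maintain a $(1+\epsilon)$-coreset of
$k\cdot\poly(1/\epsilon,\log(n\Delta))$ points for $n$ arrivals from
$[\Delta]^d$, also under general metrics. Their accuracy is better than ours.
Their memory is larger: one subroutine already uses $O(k\log^3(nd\Delta))$
words. Fully dynamic algorithms reach update time $k$ times polylogarithmic
factors, amortized~\cite{BCLP} or worst-case~\cite{Fan}, but store all active
points. To our knowledge no earlier sliding window algorithm attains either
our update time or our memory bound.

We use several known ideas. Scanning a window backwards with an online
algorithm comes from~\cite{BDM20,WZZ}. Random priorities and levels are standard
in window sampling~\cite{BDM02,GT}, and locally best priorities select
facilities in~\cite{GLS}. Our scan is a version of the doubling algorithm for
$k$-center~\cite{CCFM} with unequal radii. Encoding many points relative to a
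few exact ones appears in~\cite{CWWZ,WWXZ} for insertion-only Euclidean
streams. We choose centers by the greedy method of Mettu and
Plaxton~\cite{MP03}, as simplified by Dupr\'e la Tour and Saulpic~\cite{DS},
and Lemma~\ref{greedy} adapts their analysis. The cost estimate uses
max-stability~\cite{An}.

\paragraph{Outline.}
Section~\ref{prelim} fixes the model. Section~\ref{metric} develops the
algorithm and ends with the main theorem. Section~\ref{expire} treats arbitrary
expiration times. The Appendix contains the longer proofs and the lower bounds.

\section{Preliminaries}\label{prelim}
\subsection{Metric $k$-Median and $k$-Means Problems}
Let $(X,d)$ be a metric space and $z\ge1$ a fixed integer. Hidden constants
depend only on $z$. Point sets may have repetitions, and inside $O(\cdot)$ we
write $\log k$ for $\log 2k$.

\begin{definition}[Metric clustering]
Let $\cost(P,C)=\sum_{p\in P}d(p,C)^z$, and let $\opt(P)$ be its minimum over
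$C\subseteq P$ with $|C|\le k$. The case $z=1$ is $k$-median and the case
$z=2$ is $k$-means.
\end{definition}

\subsection{The Sliding Window Model}
Point $p_i$ arrives at time $i$, and we often identify it with its index. The
\emph{window} consists of the last $W\ge k$ points. They are \emph{active}, and
earlier points are \emph{expired}. Let $\rho(P)$ be the least nonzero distance
in $P$. We assume a known $\Phi\ge2$ such that $\opt(P)\le\Phi\rho(P)^z$ for
every window $P$ of positive cost, and we set
\[ \Lambda=\lceil\log_2(W\Phi)\rceil. \]
The hypothesis of~\cite{BLLM} is $\Phi=\poly(W)$, that is, $\Lambda=O(\log W)$.
A word holds a point, a distance or $\Theta(\Lambda)$ bits. Arithmetic, drawing
a random word and evaluating the distance between two stored points take unit
time.

For the analysis we fix a query time and its window $P$. We write
$\opt=\opt(P)$ and $\rho=\rho(P)$, and we fix optimal centers $C^*$. The
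cluster of $\gamma\in C^*$ has size $n_\gamma$ and cost $c_\gamma$. Let $P_N$
be the part of $P$ that has arrived by time $N$, and let
$\Ball(y,r)=\{i\in P:d(p_i,y)\le r\}$.

\subsection{Levels and Scales}
Each index gets an independent \emph{level} $\ell_i$ with
$\Pr[\ell_i\ge j]=2^{-zj}$ for $j=0,1,\dots$. For fixed $a_i\ge0$ and $t>0$,
\begin{equation}\label{tails}
\Pr[a_i2^{\ell_i}>t]\le(a_i/t)^z,\qquad
\Pr\big[\max_i a_i2^{\ell_i}<t\big]\le\exp\Big(-\sum_i\big(a_i/(2t)\big)^z\Big).
\end{equation}
The algorithm caps levels at $H=\lceil\log_2(100W)\rceil$. The event
$\mathcal E$ that no level in $P$ exceeds $H$ has probability at least $0.99$.
We compute probabilities with uncapped levels, and statements about the
algorithm's treatment of $P$ are made on $\mathcal E$.

\begin{definition}[Scale]
Let $D(i,j)=2^{\min(\ell_i,\ell_j)}d(p_i,p_j)$. The \emph{scale} $\sigma(Q)$ of
an index set $Q$ is the largest $g$ such that some $2k+1$ indices of $Q$ have
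pairwise $D\ge g$. It is $0$ if $|Q|\le2k$.
\end{definition}
The scale is monotone under inclusion. Put $\phi=40(100\,\opt/k)^{1/z}$, so
that $k\phi^z=O(\opt)$.

\begin{lemma}\label{scale}
If $\opt=0$ then $\sigma(P)=0$. Otherwise $\sigma(P)\le2^{H+1}\Phi\rho$ whenever
all levels are at most $H$. With probability at least $0.99$ we have
$20\sigma(P)\le\phi$.
\end{lemma}
\begin{proof}
Among any $k+1$ indices, two share an optimal center, and these two points are
within $2\opt^{1/z}$ of each other. This gives the first two claims. For the
third assume $\opt>0$. By~\eqref{tails}, the expected number of $i\in P$ with
$2^{\ell_i}d(p_i,C^*)>\phi/40$ is at most $k/100$. With probability $0.99$
there are at most $k$ of them. Any $2k+1$ indices then include two others that
share an optimal center, and these have $D\le\phi/20$.
\end{proof}

\section{Metric Clustering in Sliding Windows}\label{metric}
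We use the parameters
\[ L=\lceil4\ln(200k)\rceil,\qquad B=k\Lambda,\qquad M=c_0B, \]
where $c_0\ge2$ is a sufficiently large integer constant. Note that $L^2=O(k)$.

\subsection{Records}
At time $N$ and for $i\in P_N$, let $\sigma_i$ be the scale of the set of
indices of $P_N$ that are newer than $i$. It can only grow with $N$, and
$\sigma_j\le\sigma_i$ if $j$ is newer than $i$.

\begin{definition}
A newer index $j$ \emph{shadows $i$ at level $\ell$} if $\ell_j\ge\ell$ and
$d(p_i,p_j)\le16\sigma_i2^{-\ell}$. Index $i$ is a \emph{$t$-record} if fewer
than $t$ indices shadow it at level $\ell_i$. It is \emph{$t$-critical} if
fewer than $t$ indices shadow it at level $\ell_i+23$.
\end{definition}
These notions depend only on the points and their levels. An index that has
stopped being $t$-critical never becomes so again.

\begin{lemma}\label{records}
On $\mathcal E$, each $P_N$ contains $O(tk\Lambda)$ $t$-records.
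\end{lemma}
\begin{proof}
Color the $t$-records greedily from newest to oldest with $t$ colors, so that
no record $i$ has the color of a record that shadows it at level $\ell_i$. We
show that a color class $R$ has size $O(k\Lambda)$. For $i\in R$ put
\[ g_i=\min\{2^{\ell_i}d(p_i,p_j): j\in R\text{ is newer than }i,\
\ell_j\ge\ell_i\}, \]
with $\min\emptyset=\infty$. Then $g_i>16\sigma_i$. Records of equal level with
$g_i>\sigma(P)$ have pairwise $D>\sigma(P)$. So at most $2k(H+1)$ members of
$R$ have $g_i>\sigma(P)$. The others have $\rho\le g_i\le\sigma(P)$. By
Lemma~\ref{scale} they fall into $O(\Lambda)$ classes, in each of which
$g<g_i\le2g$ for some $g$. It suffices to show that such a class $G$ has at
most $20k+1$ members.

Let $o$ be the oldest member of $G$ and let $Q$ be the set of indices of $P_N$
newer than $o$. Then $\sigma(Q)<g/8$. Scan $Q$ by nonincreasing level, and keep
an index unless it has $D\le g/8$ with one already kept. We obtain a set $Z$ of
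at most $2k$ points with $d(p_j,Z)\le2^{-\ell_j}g/8$ for all $j\in Q$. Let
$\nu(r)$ be the largest size of a subset of $Z$ whose pairwise distances exceed
$r$.

Fix a level $\ell$ and put $r=g2^{-\ell}$. Suppose that $m_\ell$ members of
$G\setminus\{o\}$ have this level. They are more than $r$ apart, and each has
a partner in $Q$, of level at least $\ell$, at a distance in $(r,2r]$. Move each
member $i$ and its partner to nearest points $a_i,b_i\in Z$. The $a_i$ are more
than $3r/4$ apart, and $3r/4<d(a_i,b_i)\le9r/4$. Let $Y\subseteq Z$ attain
$\nu(8r)$. We can enlarge $Y$ in two ways while keeping all distances above
$r/4$.
\begin{itemize}
\item Add every $a_i$ with $d(a_i,Y)>r/4$.
\item Add $b_i$ for all the other $i$. Each such $a_i$ is within $r/4$ of some
$y_i\in Y$, the $y_i$ are distinct, and $r/2<d(b_i,y_i)\le5r/2$. So these $b_i$
are more than $r/2$ from $Y$ and more than $3r$ apart.
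\end{itemize}
Hence $m_\ell\le2\big(\nu(g2^{-\ell-2})-\nu(g2^{-\ell+3})\big)$. The sum over
$\ell$ splits into five telescoping sums, so $\sum_\ell m_\ell\le10|Z|\le20k$.
\end{proof}

\begin{lemma}\label{critical}
On $\mathcal E$, outside an event of probability $0.01$, every $P_N$ contains
$O(tk\Lambda)$ $t$-critical indices for both $t=1$ and $t=L$.
\end{lemma}
\begin{proof}
Fix $N$ and $t$, and reveal the levels from newest to oldest. The levels newer
than $i$ determine the least $\theta\ge0$ such that fewer than $t$ indices
shadow $i$ at level $\theta$. Let $X_i$ indicate that $i$ is critical, which
means $\ell_i\ge\theta-23$. Let $Y_i$ indicate that $i$ is a record, which means
$\ell_i\ge\theta$. Given the newer levels, write $\pi=\Pr[Y_i=1]$. Then
$\Pr[X_i=1]\le2^{23z}\pi$. For $\eta=2^{-23z}/4$, the conditional expectation
of $e^{\eta X_i-Y_i}$ is therefore at most
\[ 1+2^{23z}\pi(e^\eta-1)-\pi(1-1/e)\le1. \]
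By Markov's inequality, $\eta\sum X_i\le\sum Y_i+\ln(200W)$ except with
probability $1/(200W)$. Take a union bound over the two values of $t$ and the
at most $W$ nonempty sets $P_N$, and apply Lemma~\ref{records}.
\end{proof}

\subsection{Algorithm for Sliding Windows}
The summary is a list of items ordered from newest to oldest. An \emph{anchor}
stores a point, its level and its arrival time. A \emph{token} stores only a
level and a pointer to its \emph{host}, which is a newer anchor of strictly
higher level. We write $\hat p_i$ for the point of the host of $i$, or for
$p_i$ if $i$ is an anchor. Items leave the list in two ways: a single token may
be \emph{dropped}, or a tail of the list may be \emph{cut}.

\paragraph{Algorithm 1: \textsc{Update}, run after every $B$ arrivals.}
\begin{enumerate}
\item Add the $B$ new points to the list as anchors. If some anchor has
expired, cut the list starting at the newest such anchor.
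\item \emph{Schedule} the $M$ items that follow a cursor in the list (all of
them, if there are fewer), and move the cursor past them. Whenever no item
follows the cursor, it returns to the front.
\item Run \textsc{Sweep}.
\item Cut the list to its longest initial part with at most $M$ anchors and at
most $ML$ items.
\end{enumerate}
The cursor crosses the list in at most $2L$ updates. So an item that stays for
$4L$ consecutive updates is scheduled in one of them.

\textsc{Sweep} partitions the items that it has scanned and kept into
\emph{groups}. Each group has an anchor as its \emph{leader}, and $A$ denotes
the set of leaders.

\paragraph{Algorithm 2: \textsc{Sweep}.}
Start with $F=0$ and no groups. For each item $i$, from newest to oldest, apply
the first of rules 1--4 that fits, and then rule 5.
\begin{enumerate}
\item If $i$ is a token, drop it if it is scheduled and the groups with leaders
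within $2^{-6}F2^{-\ell_i}$ of $\hat p_i$ contain in total at least $L$ items of
level at least $\ell_i+9$. A token that is not dropped joins the group of its
host.
\item If some $a\in A$ has $\ell_a>\ell_i$ and $D(a,i)\le2^{-13}F$,
\emph{demote} $i$ to a token and put it in the group of $a$. Make $a$ the host
of $i$ and of all tokens that $i$ hosted.
\item If some $a\in A$ has $\ell_a\ge\ell_i$ and $D(a,i)\le F$, put $i$ in the
group of $a$.
\item Start a group led by $i$. Merge into it every group whose leader $a$ has
$D(a,i)\le F$.
\item If $|A|>2k$, set $F\gets2\min_{a\ne a'\in A}D(a,a')$ and scan the leaders
by nonincreasing level. If a leader has $D\le F$ with an earlier surviving
leader, merge its group into the group of that leader.
\end{enumerate}
Between items, the leaders have pairwise $D>F$ and $|A|\le2k$. Each execution
of rule 5 more than doubles $F$.

\begin{lemma}\label{inv}
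As long as no index of $P$ has been cut, the following hold.
\begin{enumerate}
\item[(a)] Every stored $i\in P$ has
$d(p_i,\hat p_i)\le2^{-11}\sigma_i2^{-\ell_i}$.
\item[(b)] Every dropped $i\in P$ has $L$ newer stored items $j$ with
$\ell_j>\ell_i$ and $d(p_i,p_j)\le\sigma_i2^{-\ell_i}/8$.
\item[(c)] Every $i\in P$ that has arrived is within $\sigma_i2^{-\ell_i}/4$ of
an anchor that either is $i$, or is newer and has higher level.
\item[(d)] Consider a moment between two items in a sweep at time $N$. Let $Q$
be an initial segment of $P_N$, in newest-first order, whose anchors are exactly
those scanned so far. Then $\sigma(Q)/20\le F\le2\sigma(Q)$, and every $j\in Q$
has a leader $a$ with $\ell_a\ge\ell_j$ and
\[ d(p_j,p_a)\le\min\{10F,\,11\sigma(Q)\}\cdot2^{-\ell_j}. \]
If $j$ is in a group, its own leader has this property.
\end{enumerate}
\end{lemma}
\begin{proof}
Each time the representative of an item changes, either its level rises or $F$
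doubles. The errors are thus geometric series. Appendix~\ref{app:inv} gives
the calculation.
\end{proof}

\begin{lemma}\label{nocut}
If $\mathcal E$ and the conclusion of Lemma~\ref{critical} hold, then no index
of $P$ is cut up to the query time.
\end{lemma}
\begin{proof}
We use induction over the updates. Step 1 cuts only expired items. Suppose that
a sweep reaches $i\in P$, so that $\sigma_i\le20F$, and put $\ell=\ell_i+23$.

Let $i$ be an anchor that is not $1$-critical. Apply Lemma~\ref{inv}(d) to an
index that shadows it at level $\ell$. This gives a leader of level at least
$\ell$ within
$27\sigma_i2^{-\ell}\le540F2^{-\ell}\le2^{-13}F2^{-\ell_i}$ of $p_i$. So $i$ is
demoted.

Let $i$ be a scheduled token that is not $L$-critical. Either the $L$ shadowing
indices are all stored, or Lemma~\ref{inv}(b) applies to one of them. In both
cases $L$ newer stored items of level at least $\ell$ lie within
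$17\sigma_i2^{-\ell}$ of $p_i$. Their leaders are within
\[ (28\cdot2^{-23}+2^{-11})\,\sigma_i2^{-\ell_i}\le2^{-6}F2^{-\ell_i} \]
of $\hat p_i$. So $i$ is dropped.

After the sweep at time $N$, every anchor in $P$ is therefore $1$-critical. An
index that was not $L$-critical at time $N-4LB$ was no longer an anchor after
the sweep at that time, and has been dropped by now. So $P$ accounts for
$O(k\Lambda)$ anchors and $O(Lk\Lambda)+4LB$ items, with constants independent
of $c_0$. These form an initial part of the list, which step 4 keeps if $c_0$
is large enough.
\end{proof}

\begin{lemma}\label{resources}
For every outcome of the coins, Algorithm 1 can be run with $O(k)$ time per
arrival, $O(k\Lambda)$ stored points and $O(k\Lambda+k\log^2k)$ words.
\end{lemma}
\begin{proof}
A sweep sees $O(B)$ anchors and $O(BL)$ items, of which $O(B)$ are scheduled.
Each group keeps a list of its anchors and a sorted list of its $L$ largest
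levels. An insertion or a merge updates the levels in $O(L)$ time, for a total
of $O(BL^2)=O(Bk)$. The tests take $O(k)$ time per anchor and $O(k+L)=O(k)$ time
per scheduled token. Each anchor leaves a forwarding pointer, through which
its tokens are updated when the scan reaches them.

Each anchor is labeled with its group. In a merge, the label created first
survives and the other anchors are relabeled. For a given anchor, the number of
live labels created before its own label never rises, and it falls at each
relabeling. So each anchor is relabeled at most $2k$ times.

All anchors in a sweep belong to one window and have level at most $H$.
Lemma~\ref{scale}, applied to that window, confines the nonzero values of $F$
to a range of ratio $2^{H+2}\Phi$. So rule 5 is executed $O(\Lambda)$ times, at
a cost of $O(k^2)$ each. An update thus takes $O(Bk)$ time. We spread this work
evenly over the next $B$ arrivals and write the result to a second copy of the
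list. A query uses the last finished list, with the at most $2B$ later points
added as anchors.

There are $O(B)$ anchors of $O(1)$ words each, with times kept modulo
$4(W+B)$. The lists of levels take $O(kL)=O(k\Lambda)$ words. A token has
$O(\log(k\Lambda))$ bits, so the packed tokens take
\[ O\big(BL\log(k\Lambda)/\Lambda\big)=O(k\log^2k+k\log^2\Lambda)
=O(k\log^2k+k\Lambda) \]
words.
\end{proof}

\subsection{Extracting the Centers}
Tokens have no timestamps, so we use only the part $S$ of the list that ends at
the oldest active anchor. All of $S$ is active. Run \textsc{Sweep} on $S$
without drops or demotions. From now on $A$ is the resulting set of leader
points, and $f=10F$. If no index of $P$ has been cut, Lemma~\ref{inv}(d) applies
with $Q=P$. It gives $\sigma(P)/2\le f\le20\sigma(P)$, and so
\begin{equation}\label{fbound}
\text{each distance bound of Lemma~\ref{inv} for an index $i$ is at most }
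f2^{-\ell_i}.
\end{equation}

For $y\in P$ and $r>0$, consider the items $i\in S$ with $d(y,\hat p_i)\le r$
and $f2^{-\ell_i}\le r$. Let $I_\ell$ be the number of them with level at least
$\ell$. The \emph{value} of the pair $(y,r)$ is
\[ v(y,r)=r^z\max\big(\{1\}\cup\{I_\ell2^{z\ell}:\ell\ge0,\ I_\ell\ge2\}\big). \]
It is nondecreasing in $r$, is at least $r^z$, and tends to $0$ with $r$. It
serves as an estimate of $r^z|\Ball(y,r)|$. Individual values may be far off,
but two aggregate guarantees suffice.

\begin{lemma}\label{values}
Let $\opt>0$. Outside an event of probability $0.04$, the following hold
whenever $\mathcal E$ occurs, $20\sigma(P)\le\phi$, and no index of $P$ has
been cut.
\begin{enumerate}
\item[(V1)] There are $t_\gamma>0$, for $\gamma\in C^*$, with
$\sum_\gamma n_\gamma t_\gamma^z=O(\opt)$ and $d(\gamma,A)\le t_\gamma$, such
that $v(y,r)=\Omega(n_\gamma r^z)$ whenever $r\ge d(y,\gamma)+2t_\gamma$.
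\item[(V2)] Suppose that every pair $(y,r)$ in a family has $d(y,C^*)>11r$, and
that every two pairs in it have $d(y,y')>11(r+r')$. Then the family has total
value at most $4000\,\opt$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (V1), the tokens let us pass to a lower level in any cluster whose highest
levels are underpopulated. For (V2), we charge each overestimate to the points
that cause it. See Appendix~\ref{app:values}.
\end{proof}

\paragraph{Algorithm 3: \textsc{Centers}.}
If $|A|\le k$, return $A$. Otherwise let the \emph{grid} consist of the radii
$2^j\rho(A)/440$ for $0\le j\le\lceil\log_2\Phi\rceil+22$. A pair $(y,r)$ with
$y\in A$ and $r$ in the grid is \emph{free} if $d(y,C)>220r$. Start with
$C=\emptyset$ and repeat $k$ times:
\begin{enumerate}
\item Choose a free pair $(y_0,r_0)$ of largest value.
\item For $j=0,1,\dots$, put $r_{j+1}=r_j/2$, and let $y_{j+1}$ maximize
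$v(y,r_{j+1})$ among the $y\in A$ with $d(y,y_j)\le30r_j$.
\item Once $30r_j<\rho(A)$, the point $y_j$ no longer changes. Add it to $C$.
\end{enumerate}

\begin{lemma}\label{greedy}
If (V1) and (V2) hold, the output of Algorithm 3 has cost $O(\opt)$ on $P$.
\end{lemma}
\begin{proof}
We charge the optimal clusters to distinct members of a family to which (V2)
applies. See Appendix~\ref{app:greedy}.
\end{proof}

\begin{theorem}\label{main}
There is a sliding window algorithm for metric $k$-median, $k$-means and every
fixed integer power $z$ with the following guarantees. At any fixed time, with
probability at least $7/8$, it returns at most $k$ active points of cost
$O(\opt)$ and a constant-factor estimate of that cost. It always uses $O(k)$
time per update, $O(k^2\Lambda^2\log k)$ time per query, and
$O(k\Lambda+k\log^2k)$ words, of which $O(k\Lambda)$ hold points. In particular,
for $\Phi=\poly(W)$ it uses $O(k\log W+k\log^2k)$ words.
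\end{theorem}
\begin{proof}
Lemma~\ref{resources} covers the updates. A query tabulates $O(k\Lambda)$
values, each by one pass over $O(k\Lambda L)$ items. Each round of Algorithm 3
then takes $O(k\Lambda)$ time.

The event $\mathcal E$ and the conclusions of Lemmas~\ref{scale},
\ref{critical} and~\ref{values} hold together with probability at least $0.93$.
If $\opt>0$, Lemmas~\ref{nocut} and~\ref{greedy} bound the cost. If $\opt=0$
then $f=0$, so by~\eqref{fbound} the set $A$ consists of the at most $k$
distinct points of $P$, and it is returned.

To estimate the cost of the output $C$, maintain an independent copy of the
list. With the levels, anchors and number $f$ of that copy, put
\[ T=\max_{i\in P}2^{\ell_i}d(p_i,C),\qquad
\hat T=f+\max_{\text{active anchors }j}2^{\ell_j}d(p_j,C), \]
and report $\hat T^z$. With probability $0.97$ the copy satisfies $\mathcal E$,
has cut no index of $P$, and has $f\le\phi$. Then Lemma~\ref{inv}(c)
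and~\eqref{fbound} give $T\le\hat T\le T+\phi$. By~\eqref{tails}, with
probability $0.98$,
\[ \cost(P,C)/(5\cdot2^z)\le T^z\le100\,\cost(P,C). \]
Finally $\phi^z=O(\opt)=O(\cost(P,C))$. The total failure probability is at
most $0.12$.
\end{proof}

\section{Clustering with Arbitrary Expirations}\label{expire}
In the expiration model of Blank et al.~\cite{Blank}, each point announces on
arrival when it will expire. This includes windows over streams that arrive out
of order. Assume that an expiration time fits in a word, that at most $W$ points
are active at once, and that every active set satisfies the bound involving
$\Phi$.

\begin{theorem}
Theorem~\ref{main} holds in the expiration model, with $O(k+\log\Lambda)$
update time and $O(k\Lambda\log k)$ words, of which $O(k\Lambda)$ hold points.
\end{theorem}
\begin{proof}
Read ``newer'' as ``expiring later'', with ties broken by arrival, and let $P$
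be the active set at the query time. Store the expiration time in every item,
so that an item takes $O(1)$ words. To add new points to the list, in an update
or in a query, sort them and merge them in. This takes $O(B\log B+BL)$ time.

The analysis uses the order of arrival through three facts, and all three remain
true. First, an index that has arrived by the query time and is newer than a
member of $P$ is itself in $P$. Second, the nonempty sets $P_N$ are nested and
there are at most $W$ of them. Third, the cursor crosses the list in $2L$
updates: at most $ML$ items follow it, and an update passes $M$ items while
inserting at most $B\le M/2$.
\end{proof}

\appendix
\section{Missing Proofs and Further Results}
\subsection{Proof of Lemma~\ref{inv}}\label{app:inv}
A nonzero $F$ is twice the least $D$ among some $2k+1$ scanned anchors. So
$F\le2\sigma(Q)$ in (d). In particular $F\le2\sigma_i$ when a sweep reaches $i$.

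(a) The point $\hat p_i$ changes when its anchor $h$ is demoted. It then moves
by at most $2^{-13}F2^{-\ell_h}\le2^{-12}\sigma_i2^{-\ell_h}$. The successive
levels $\ell_h$ increase strictly from $\ell_i$, so the moves sum to at most
$2^{-11}\sigma_i2^{-\ell_i}$.

Next we bound the distance from a scanned anchor $j$ to its leader. The level of
that leader starts at $\ell_j$ or higher and never falls. The first leader is
within $F2^{-\ell_j}$ of $p_j$. When a leader $a$ is replaced, the new leader is
within $F'2^{-\ell_a}$ of it, where $F'\le F$ is the value of $F$ at that
moment. A replacement in rule 4 strictly raises the level, because rule 3 did
not apply. These replacements contribute at most $2F2^{-\ell_j}$. Rule 5
replaces the leader at most once for each value of $F'$, and these values at
least double, so it also contributes at most $2F2^{-\ell_j}$. Thus $j$ is within
$5F2^{-\ell_j}$ of its leader. A token is in the group of its host. So every
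member $j\in Q$ of a group has a leader of level at least $\ell_j$ at distance
at most
\begin{equation}\label{member}
\big(5F+2^{-11}\sigma(Q)\big)2^{-\ell_j}\le11\sigma(Q)2^{-\ell_j}.
\end{equation}

(b) When $i$ is dropped, rule 1 has found $L$ newer witnesses of level at least
$\ell_i+9$. By (a) and~\eqref{member}, each is within
\[ (2^{-11}+2^{-5}+11\cdot2^{-9})\,\sigma_i2^{-\ell_i}
\le\sigma_i2^{-\ell_i}/16 \]
of $p_i$. If one of them has since been dropped, pass to its witnesses, and
repeat. The levels increase strictly, so we end with $L$ stored items at total
distance at most $\sigma_i2^{-\ell_i}/8$.

(c) This follows from (a) and (b).

(d) By (c) and the bound for anchors, every $j\in Q$ is within
$(5F+\sigma(Q)/4)2^{-\ell_j}$ of a leader of level at least $\ell_j$. For a
member of a group, \eqref{member} shows that its own leader will do. Among any
$2k+1$ indices of $Q$, two get the same leader, and these have
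$D\le10F+\sigma(Q)/2$. Hence $\sigma(Q)\le20F$. Together with $F\le2\sigma(Q)$
this gives $5F+\sigma(Q)/4\le\min\{10F,11\sigma(Q)\}$. Nothing above requires
that a possible drop or demotion be carried out, so (d) also holds for the sweep
of a query. \qed

\subsection{Proof of Lemma~\ref{values}}\label{app:values}
Under the hypotheses, \eqref{fbound} holds and $f\le\phi$. All probabilities
below are unconditional and concern only the levels. For $\gamma\in C^*$ put
\[ s_\gamma=\Big(\frac{2c_\gamma+12(2\phi)^z}{n_\gamma}\Big)^{1/z},\qquad
q_\gamma=\lceil n_\gamma/400\rceil. \]
Then $\sum n_\gamma s_\gamma^z=O(\opt)$, and
$|\Ball(\gamma,s_\gamma)|\ge n_\gamma/2$ by Markov's inequality. Let $Q_\gamma$
be the set of the $q_\gamma$ newest indices in $\Ball(\gamma,2s_\gamma)$. These
sets are not random.

\paragraph{The list $S$ reaches far enough.}
Let $\tau$ be the oldest index in $\bigcup Q_\gamma$, say $\tau\in Q_\gamma$.
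Put $G=\Ball(\gamma,s_\gamma)$ and $U=Q_\gamma\setminus\{\tau\}$. Let $i$ have
the highest level in $G\cup U$, with ties broken at random. By symmetry
$\Pr[i\in U]\le|U|/|G|\le1/200$. By~\eqref{tails}, $s_\gamma2^{\ell_i}<\phi$ has
probability at most $e^{-6}$. So with probability $0.99$ neither occurs.

Lemma~\ref{inv}(c) then gives an active anchor $j$ within
$\phi2^{-\ell_i}\le s_\gamma$ of $p_i$. It lies in $\Ball(\gamma,2s_\gamma)$. It
is not in $U$, since it equals $i$ or has a higher level. So $j$ is no newer
than $\tau$. It follows that $S$ contains every stored item at least as new as
$\tau$. This one event serves all the clusters.

\paragraph{Proof of (V1).}
Fix any $\gamma\in C^*$. Let $N_\ell$ count the indices of $Q_\gamma$ with level
at least $\ell$. Its mean is $m_\ell=q_\gamma2^{-z\ell}$. Call $\ell\ge1$
\emph{bad} if $N_\ell<\max(2,m_\ell/2)$. If $m_\ell\ge4$, the Chernoff bound
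shows that this has probability at most $e^{-m_\ell/8}$. Let $b+1$ be the first
bad level, and put $Z_\gamma=m_{b+1}$. The $m_\ell$ form a geometric sequence,
so
\[ \mathbb E Z_\gamma\le4+\sum_{m_\ell\ge4}m_\ell e^{-m_\ell/8}=O(1),\qquad
\Pr[Z_\gamma\ge2L]\le2e^{-L/4}\le\frac1{100k}. \]
With probability $0.98$, therefore, $\sum_\gamma Z_\gamma=O(k)$ and every
$Z_\gamma$ is less than $2L$.

Put $u=\phi2^{-b}$ and $t_\gamma=2s_\gamma+u$. Since
$n_\gamma u^z\le400\cdot2^zZ_\gamma\phi^z$, we get
$\sum n_\gamma t_\gamma^z=O(\opt)$. Some index of $Q_\gamma$ has level at least
$b$, and it is within $u$ of $A$. So $d(\gamma,A)\le t_\gamma$.

Let $r\ge d(y,\gamma)+2t_\gamma$. If $q_\gamma=1$, the bound $v(y,r)\ge r^z$
suffices. Otherwise $N_b\ge\max(2,m_b/2)$, also when $b=0$. Either these $N_b$
indices are all stored, or Lemma~\ref{inv}(b) applies to one of them. So $S$ has
$\min(N_b,L)$ items $j$ of level at least $b$ with $d(p_j,\gamma)\le t_\gamma$.
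They satisfy $f2^{-\ell_j}\le u\le r$ and $d(y,\hat p_j)\le r$. Since
$L>Z_\gamma/2=m_b/2^{z+1}$, we obtain $I_b\ge\max(2,m_b/2^{z+1})$. Hence
$v(y,r)\ge r^zq_\gamma/2^{z+1}$.

\paragraph{Proof of (V2).}
Consider triples $(i,w,\ell)$, where $i\in P$, $w\le d(p_i,C^*)$ is an integer
power of two, and $\ell\ge0$. Put $\mu=|\Ball(p_i,w)|2^{-z\ell}$. Call the
triple \emph{inflated} if $\ell_i\ge\ell$ and $\Ball(p_i,w)$ has at least
$\max(2,3\mu)$ indices of level at least $\ell$. The number of such indices
other than $i$ is binomial with mean at most $\mu$. By Markov's inequality for
$\mu\le1$, and by Chebyshev's for $\mu>1$, the triple is inflated with
probability at most $2^{-z\ell}\min(\mu,1/\mu)$. For fixed $i$ and $w$, the
terms $\min(\mu,1/\mu)$ sum over $\ell$ to at most $4$. So the sum $Y$ of
$w^z2^{z\ell}$ over all inflated triples satisfies
\[ \mathbb EY\le\sum_i\sum_w4w^z\le8\,\opt, \]
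and $Y\le800\,\opt$ with probability $0.99$.

Take a family as in (V2). The sets $\Ball(y,10r)$ are disjoint, and their points
are more than $r$ from $C^*$. So the pairs with $v(y,r)\le3r^z|\Ball(y,10r)|$
contribute at most $3\,\opt$. Since $y\in P$, any other pair has
$v(y,r)=r^zI_\ell2^{z\ell}$ for some $\ell$ with $I_\ell\ge2$ and
$I_\ell>3|\Ball(y,10r)|2^{-z\ell}$. By~\eqref{fbound}, the $I_\ell$ items
counted have their true points within $2r$ of $y$. Let $w$ be the power of two
in $[4r,8r)$. For each counted item $i$ we have $d(p_i,C^*)>9r>w$, and
$\Ball(p_i,w)$ contains all the counted items and lies in $\Ball(y,10r)$. So
$(i,w,\ell)$ is inflated. These triples contribute at least $v(y,r)$ to $Y$,
and different pairs use different indices $i$. The total value is thus at most
$803\,\opt$. \qed

\subsection{Proof of Lemma~\ref{greedy}}\label{app:greedy}
Since $\cost(P,C)\le2^{z-1}(\opt+\sum_\gamma n_\gamma d(\gamma,C)^z)$, it
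suffices to bound the last sum. If $|A|\le k$, (V1) does so. Otherwise some pair
is still free at the end. Let $\lambda>0$ be the largest value of such a pair.

Regard each round as an infinite chain $(y_j,r_j)_{j\ge0}$. All later points of
the chain, including the center it produces, are within $60r_j$ of $y_j$. Every
chain starts with value at least $\lambda$, and its values tend to $0$. Its
\emph{tail} starts at the last pair of value at least $\lambda$.

\paragraph{Tails are separated.}
Let $(y,r)$ lie in the tail of one chain. Let $(y',r')$ lie in a later chain,
which starts at $(y_0,r_0)$. Suppose first that $r\ge4r_0$. Then
$d(y,y_0)>30r$, for otherwise the successor of $(y,r)$ would have value at least
$v(y_0,r/2)\ge\lambda$. So $d(y,y')>30r-60r_0\ge15r$. Suppose instead that
$r\le2r_0$. The pair $(y_0,r_0)$ was free after the earlier center had been
added, so $d(y,y')>220r_0-60r_0-60r\ge40r_0$. In both cases
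$d(y,y')>11(r+r')$.

\paragraph{Charging.}
Say that $\gamma\in C^*$ \emph{hits} $(y,r)$ if $d(y,\gamma)\le11r$. No
$\gamma$ hits pairs in two different tails. From each tail \emph{select} the
first pair that is not hit, if there is one. By (V2) the selected values sum to
at most $4000\,\opt$. Let $y_\gamma\in A$ be within $t_\gamma$ of $\gamma$.

We match each tail whose first pair is hit with an optimal center. If all its
pairs are hit, some $\gamma$ hits infinitely many of them. Then $\gamma\in C$,
and we match this $\gamma$. Otherwise let $(y,r)$ be the selected pair, and
match a $\gamma$ that hits its predecessor $(y^-,2r)$. Then
$d(\gamma,C)\le142r$. If $r<3t_\gamma$, this is $O(t_\gamma)$. If
$r\ge3t_\gamma$, then $d(y_\gamma,y^-)\le23r$, so $y_\gamma$ was a candidate for
$y$. By (V1),
\[ v(y,r)\ge v(y_\gamma,r)=\Omega\big(n_\gamma d(\gamma,C)^z\big). \]

There are at least as many unmatched tails as unmatched optimal centers, and
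each unmatched tail has a selected pair of value at least $\lambda$. It remains
to show that $n_\gamma d(\gamma,C)^z=O(\lambda)$ for an unmatched $\gamma$ with
$d(\gamma,C)>2000t_\gamma$. If such a $\gamma$ exists, then
$\lambda\le4000\,\opt\le4000\Phi\rho^z<R^z$, where $R$ is the largest grid
radius. So no pair of radius $R$ is free at the end. Since $y_\gamma\notin C$,
its pair with the smallest grid radius is free. Let $r<R$ be largest such that
$(y_\gamma,r)$ is free. Then
\[ 440r\ge d(y_\gamma,C)\ge\max\{1999t_\gamma,\ d(\gamma,C)/2\}. \]
So $r\ge3t_\gamma$, and (V1) gives
$\lambda\ge v(y_\gamma,r)=\Omega(n_\gamma d(\gamma,C)^z)$.

Each selected pair is charged at most once, and every cluster that charges no
pair has $d(\gamma,C)=O(t_\gamma)$. The sum is therefore $O(\opt)$. \qed

\subsection{Amplifying the Success Probability}\label{app:amp}
The failure probability in Theorem~\ref{main} can be reduced to $\delta$, at the
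cost of a factor $O(\log(1/\delta))$ in update time and memory. Run an odd
number $m=O(\log(1/\delta))$ of independent copies. Apply Algorithm 3 to the
union of their sets $A$, with the median of their values as $v$. With
probability $1-\delta/2$, at least $3m/4$ copies are good, meaning that they
satisfy the events of probability $0.93$ in the proof of the theorem. If
$\opt=0$, the union is then the set of distinct points of $P$. Assume $\opt>0$.

For every pair, at least $m/4$ good copies have a value no smaller than the
median. So the median is at most $4/m$ times the sum of the good values, and
(V2) holds because $4\cdot803\le4000$. For (V1), let $t_\gamma$ be the
$(m+1)/2$-th smallest of the corresponding radii in the good copies. A majority
of the copies then give the required lower bound on $v$. Also $t_\gamma^z$ is at
most $4/m$ times the sum of the $z$-th powers of those radii. So
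Lemma~\ref{greedy} applies. For the cost, report the median of $m$ independent
estimates.

\subsection{Lower Bounds}\label{app:lower}
\paragraph{Time.}
Mettu and Plaxton~\cite{MP04} proved that a randomized $O(1)$-approximation for
metric $k$-median on $n$ points, with success probability at least $1/100$,
needs $\Omega(nk)$ time. This holds already for aspect ratio $O(n/k)$ and point
weights within a constant factor of each other. Replacing $d$ by $d^{1/z}$
transfers the bound to the power $z$. A sliding window algorithm solves such an
instance with $W=n$ updates and one query. So its update time is $\Omega(k)$,
unless a single query takes $\Omega(Wk)$ time.

\paragraph{Memory.}
The next argument embeds $k-1$ copies of the counting lower bound
of~\cite{DGIM}. It uses augmented indexing. Alice has $m$ bits and sends one
message. Bob has a position and all earlier bits, and must find the bit at that
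position with probability $2/3$. The message needs $\Omega(m)$ bits, even with
shared randomness~\cite{MNSW,BJKK}.

\begin{theorem}
Fix $\alpha\ge1$. Let $W$ be large and $2\le k\le\sqrt W$. An algorithm that, at
any fixed time, returns $\alpha$-approximate centers with probability $2/3$
needs $\Omega_\alpha(k\log^2W)$ bits, that is, $\Omega_\alpha(k\log W)$ words.
This holds on the uniform metric with $k+1$ points, where one may take $\Phi=W$.
\end{theorem}
\begin{proof}
Name the points $a_1,\dots,a_{k-1},o,b$. Fix an integer $\beta>2\alpha$, and put
$J=\lfloor(\log_\beta W)/16\rfloor$, $U=\beta^{2J}$ and
$h=\lfloor(\log_2W)/8\rfloor$. Alice reads $(k-1)Jh$ bits as $h$-bit numbers
$u_{i,j}$, most significant bit first. For $j=J,\dots,1$ and each $i<k$, she
emits a slot of length $2^hU$. The slot has a run of $\beta^{2j}$ copies of
$a_i$ starting at offset $u_{i,j}U$, and copies of $o$ elsewhere. Her stream has
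length at most $kJW^{1/4}\le W/2$. She sends the memory of the algorithm.

Bob knows the earlier bits, so he needs only to decide whether $u_{i,j}\ge u$
for some $i,j,u$ known to him. He appends $\beta^{2j-1}$ copies of $b$, and $U$
copies of each point other than $a_i$ and $b$. He then appends copies of $o$
until the window is full and starts at offset $uU$ of slot $(i,j)$. There is
room for this, since $kU\le W/2$.

Any solution omits some point and pays at least its multiplicity. If
$u_{i,j}\ge u$, every point other than $b$ has multiplicity at least
$\beta^{2j}>\alpha\beta^{2j-1}\ge\alpha\,\opt$. So $b$ must be omitted. If
$u_{i,j}<u$, then $a_i$ has multiplicity at most $2\beta^{2j-2}$. So
$\alpha\,\opt<\beta^{2j-1}$, and $b$ must be a center. Bob thus learns his bit,
and the memory has $\Omega((k-1)Jh)$ bits.
\end{proof}

\end{document}
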